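# Communication Graphs Below the Triangle-Free Bound for Nash Equilibrium Seeking in Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Nash equilibrium seeking in strongly monotone games on an interference graph. Each player stores only its action and one estimate of each action that enters its cost. It reads only its neighbors in a communication subgraph, and it stays at rest at equilibrium. The known design for this setting keeps a maximal triangle-free subgraph, which may have $\lfloor N^2/4\rfloor$ links for $N$ players. We show that this count is worst-case optimal when a player reads one neighbor at a time. When it may read two, $\Theta(N^{3/2})$ links are necessary and sufficient in the worst case, and reading more does not change the order. The upper bound is attained by a randomized gossip algorithm with constant gains, in which a player can learn an action that none of its neighbors stores. A rank condition is shown to characterize the graphs that admit a time-invariant, differentiable and exponentially stable algorithm. Finally, the price of removing links is determined within a constant factor for synchronous linear estimators with nonnegative self-weights, on triangle-free interference graphs and for at least $6N^{3/2}+28N$ links.

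## I. INTRODUCTION

In a graphical game, the cost of a player depends on its own action and on the actions of its neighbors in an interference graph $G_I$. Salehisadaghiani and Pavel [1] showed that a Nash equilibrium can be found by gossip when each player estimates those actions and no others. They require the communication graph to satisfy $G_m\subseteq G_C\subseteq G_I$, where $G_m$ is a maximal triangle-free spanning subgraph of $G_I$. They present $G_m$ as a lower bound and support it by a four-player example [1, Remark 5]. On a bipartite interference graph, this design removes no link at all.

In this work we determine how far the bound can be lowered without adding memory. The underlying observation is that a player can see two neighbors disagree about an action that it does not store. It can report the disagreement by temporarily displacing one of its own estimates. Such signals solve the four-player example, and they allow a ring to replace the complete bipartite graph $K_{n,n}$.

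*Literature review.* The design of [1] has a directed version based on transitive reduction [2]. Estimation Network Design [3] generalizes both and requires the holders of each variable to form a connected or rooted subgraph. When the players who need a variable are disconnected, additional copies are placed at relay nodes, as was done earlier for optimization in [4]. The same connectivity requirement defines topic-connected overlays [5]. Our algorithms need neither this connectivity nor relay copies.

Signaling through the state is classical in decentralized control. Fixed modes [6] have a rank test [7], and some of them can be removed by time-varying feedback [8]. Related ideas appear in distributed observers [9] and in implicit communication [10]. The absence of fixed modes gives stabilization by dynamic controllers, whose additional states are not available here. For static gains, Belabbas [11] gives a sufficient condition through nested nonzero minors, a method that goes back to Fisher and Fuller [12]. We use that method. The new step is to prove that, in our problem, the rank test alone produces the nested minors.

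Our impossibility arguments use local indistinguishability, as in silent self-stabilization [13]. Our sparse designs borrow the girth argument [14] and the greedy purchase of edges [15] from the theory of spanners.

*Contributions.* We work with strongly monotone games, with $G_C\subseteq G_I$, and with rules that use only the memory of [1] and rest at equilibrium. We obtain the following.

| Rules | Exact condition on $G_C$ | Worst-case number of links |
|---|---|---|
| One neighbor read at a time | Each closed neighborhood of $G_I$ is connected in $G_C$ | $\lfloor N^2/4\rfloor$ |
| Any neighbors read, common schedule allowed | Each closed neighborhood of $G_I$ is connected in $G_C^2$ | $\mathrm{ex}(N;C_3,C_4)$ |
| Any neighbors read, time-invariant | Rank condition (6), for differentiable and exponentially stable rules | Between $\mathrm{ex}(N;C_3,C_4)$ and $2\sqrt2N^{3/2}+16N$ |

Here $\mathrm{ex}(N;C_3,C_4)=\Theta(N^{3/2})$ is the largest number of edges of an $N$-vertex graph with no 3-cycle and no 4-cycle. The third row is the main result, and its upper bound needs only two neighbors per update. We also prove a trade-off between links and spectral radius for synchronous linear estimators with nonnegative self-weights. It is tight within a factor of 19 on triangle-free graphs once there are at least $6N^{3/2}+28N$ links.

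Section II states the problem. Section III presents the algorithm, and Section IV proves its convergence. Section V derives the conditions on $G_C$. Section VI treats the number of links and the convergence rate.

### A. Notations and Notions

Norms are Euclidean, $\|e\|_P^2=e^TPe$, and $T_\Omega$ is the projection onto $\Omega$. A matrix is Hurwitz if all its eigenvalues have negative real parts, and $\rho(W)$ is the spectral radius of $W$. The neighbor sets of $i$ in $G_I$ and $G_C$ are $N_I(i)$ and $N_C(i)$. A tilde adds $i$ itself, and $d_i:=|N_I(i)|$. Edges of $G_C$ are called *links*. The graph $G_C^2$ joins players at distance at most two in $G_C$. A set is connected in a graph if it induces a connected subgraph.

## II. PROBLEM STATEMENT

Let $V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i\in\Omega_i$ and has a cost $J_i$ defined on $\Omega^i:=\prod_{l\in\tilde N_I(i)}\Omega_l$. Let $\Omega:=\prod_i\Omega_i$ and $F(x):=[\nabla_{x_i}J_i]_{i\in V}$.

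**Assumption 1.** $G_I=(V,E_I)$ is undirected, and $G_C$ is a connected spanning subgraph of $G_I$.

**Assumption 2.** Each $\Omega_i$ is a nonempty compact interval. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. The map $F$ is $L$-Lipschitz and strictly monotone on $\Omega$.

Both assumptions hold throughout. The game then has a unique Nash equilibrium $x^*$, characterized by $F_i(x^*)(\xi-x_i^*)\ge0$ for all $i$ and all $\xi\in\Omega_i$ [16]. It is $\mu$-strongly monotone if $(F(x)-F(x'))^T(x-x')\ge\mu\|x-x'\|^2$ on $\Omega$.

As in [1], the state of player $i$ is $z^i=[z^i_l]_{l\in\tilde N_I(i)}$, where $z^i_i=x_i$ and the other entries are real estimates. We write $Hx$ for the state in which $z^i_l=x_l$ for all $i$ and $l$.

**Definition 1.** In a *local rule*, at each step each player $i$ reads the states of some members of $\tilde N_C(i)$, itself included. It replaces $z^i$ by a function of those states, $J_i$ and $\Omega^i$. The set read and the function may depend on the two graphs, on the time $k$, and on random symbols $\omega_0,\dots,\omega_k$ generated independently of the game and the initial state.

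- The rule is *pairwise* if each player reads at most one neighbor per step.
- The rule is *stationary* if the symbols are i.i.d. on a finite set and step $k$ depends on $k$ and the symbols only through $\omega_k$.

**Definition 2.** A rule is *correct* for a game if every step leaves $Hx^*$ unchanged, and $x(k)\to x^*$ almost surely whenever $z^i(0)\in\Omega^i$ for all $i$. The graph $G_C$ *supports* a kind of rule if, for all $0<\mu\le L$, some rule of that kind is correct for all $\mu$-strongly monotone games on $G_I$ with Lipschitz constant $L$.

The algorithm of [1] is a pairwise rule that leaves $Hx^*$ unchanged.

All our impossibility results use the *test games*

$$J_i=\tfrac12x_i^2+\sigma x_i\sum_{l\in N_I(i)}x_l-b_ix_i,\qquad \Omega_i=[-1,1],\qquad \sigma=\tfrac1{2N}.$$

Here $F(x)=Bx-b$, where $B$ is the identity plus $\sigma$ times the adjacency matrix of $G_I$. One may take $\mu=1/2$ and $L=3/2$. If $\xi\in(-1,1)^N$ and $b=B\xi$, the equilibrium is $\xi$.

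**Lemma 1.** *Let $\emptyset\ne C\subseteq N_I(l)$. Suppose that, under a local rule, no player ever reads both a member of $C$ and a member of $\tilde N_I(l)\setminus C$ in the same step. Then the rule is not correct for all test games.*

*Proof.* See Appendix.

## III. ASYNCHRONOUS GOSSIP WITH TWO NEIGHBORS

A *register* is a pair $(i,l)$ with $l\in N_I(i)$. It is held by $i$, lies on the edge $il$, and has error $e_{il}:=z^i_l-x_l$. We put $e_{ll}:=0$. The set $\mathcal R$ of registers has size $\sum_id_i=2|E_I|$, and $e\in\mathbb R^{\mathcal R}$ stacks the errors. A register is *direct* if it lies on a link.

A *comparison at $w$* is a linear form

$$z^u_l-z^v_l=e_{ul}-e_{vl},\qquad u\ne v,\quad u,v\in\tilde N_C(w)\cap\tilde N_I(l).$$

Player $w$ can evaluate it even if $w$ holds no estimate of $x_l$. Let $\mathcal S_w$ be the span of the comparisons at $w$. Let $\mathcal K$ be the vector space of $\mathcal R\times\mathcal R$ matrices whose row $(w,l)$ belongs to $\mathcal S_w$ for every register $(w,l)$.

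Fix $K\in\mathcal K$. Every comparison at $i$ involves at most two neighbors of $i$. Hence the part of $K$ formed by the rows of player $i$ is an average, over $(j,j')\in N_C(i)^2$, of matrices $K^{ijj'}$ that have only these rows and use only comparisons among $i,j,j'$. To obtain them, assign each comparison to one suitable pair and multiply its coefficients by $|N_C(i)|^2$.

**Algorithm 1.**

1. ***Initialization Step.*** Each player chooses $z^i(0)$ with $x_i(0)\in\Omega_i$.

2. ***Gossiping Step.*** At step $k$ a uniformly random player $i$ wakes up and reads two independent, uniformly random neighbors $j,j'$. With $K(k):=K^{ijj'}$, it sets
$$z^i_l(k+1)=z^i_l(k)+h\,[K(k)e(k)]_{il},\qquad l\in N_I(i).$$

3. ***Local Step.*** The same player sets
$$x_i(k+1)=T_{\Omega_i}[x_i(k)-\alpha_{k,i}\hat F_i(k)],\qquad \hat F_i(k):=\nabla_{x_i}J_i\big(T_{\Omega^i}[z^i(k)]\big).$$

All other players keep their states. Note that $\mathbb E[K(k)]=K/N$, that $Hx^*$ is left unchanged, and that the rule is stationary when the step sizes are constant.

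### A. Example

In [1, Remark 5], $G_I$ has edges $12,23,34,41,13$, and $G_C$ is the path $4,1,2,3$. Player 3 needs $x_4$, which its only neighbor, player 2, does not store. Choose

$$[Ke]_{23}=(x_3-z^2_3)+(z^1_4-z^3_4),\qquad [Ke]_{34}=z^2_3-x_3 .$$

Thus player 2 displaces its estimate of $x_3$ when players 1 and 3 disagree about $x_4$. Player 3 knows $x_3$, so it detects the displacement and integrates it.

Let $[Ke]_{13}=e_{23}-e_{13}$, $[Ke]_{43}=e_{13}-e_{43}$ and $[Ke]_{31}=e_{21}-e_{31}$. Let $[Ke]_a=-e_a$ for the other five registers $a$. Then $K\in\mathcal K$ is block triangular, with characteristic polynomial $(\lambda+1)^8(\lambda^2+\lambda+1)$. It is Hurwitz, so the next theorem applies.

## IV. CONVERGENCE TO A NASH EQUILIBRIUM

We use the Robbins–Siegmund lemma [17]. Suppose nonnegative adapted sequences satisfy $\mathbb E_k[V_{k+1}]\le(1+u_k)V_k-\zeta_k+\beta_k$ and $\sum_k(u_k+\beta_k)<\infty$ a.s., where $\mathbb E_k$ is the expectation given the past. Then, almost surely, $V_k$ converges and $\sum_k\zeta_k<\infty$.

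**Theorem 1.** *Let $K\in\mathcal K$ be Hurwitz. For all sufficiently small $h>0$, with a threshold independent of the game, Algorithm 1 has the following properties.*

*i) If $F$ is $\mu$-strongly monotone and $\alpha_{k,i}=\alpha>0$ is below a threshold that depends on the game only through $\mu$ and $L$, then*
$$\mathbb E\|z(k)-Hx^*\|^2\le c\,(1-\alpha\mu/N)^k\|z(0)-Hx^*\|^2$$
*for a constant $c$. In particular, $z(k)\to Hx^*$ a.s.*

*ii) If $\alpha_{k,i}=1/(1+\nu_k(i))$, where $\nu_k(i)$ counts the wake-ups of $i$ before step $k$, then $z(k)\to Hx^*$ a.s. under Assumption 2 alone.*

*Proof.* ***Procedure:*** *The movement of the actions disturbs the estimates. We absorb this disturbance in a negative term supplied by the projection.*

Choose $P\succ0$ with $K^TP+PK=-NI$. For small $h$ there is $c_0\in(0,\frac12)$ such that

$$\mathbb E\|(I+hK(k))e\|_P^2=\|e\|_P^2-h\|e\|^2+h^2\,\mathbb E\|K(k)e\|_P^2\le(1-2c_0)\|e\|_P^2 .$$

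For every $i$ let $\Delta_i:=T_{\Omega_i}[x_i-\alpha_{k,i}\hat F_i]-x_i$. When $i$ wakes up, its move subtracts $\Delta_i$ from the errors of all estimates of $x_i$. Young's inequality gives a constant $c_1>0$ with

$$\mathbb E_k\|e(k+1)\|_P^2\le(1-c_0)\|e\|_P^2+\tfrac{c_1}{N}\|\Delta\|^2. \tag{1}$$

Put $y:=x-x^*$ and $\eta:=\hat F-F(x^*)$. The projection inequality and the equilibrium condition give $(\Delta_i+\alpha_{k,i}\eta_i)(y_i+\Delta_i)\le0$. Therefore

$$(y_i+\Delta_i)^2-y_i^2\le-2\alpha_{k,i}\eta_iy_i+2\alpha_{k,i}^2\eta_i^2-\tfrac12\Delta_i^2. \tag{2}$$

For $\mathcal V:=\|y\|^2+\|e\|_P^2/(2c_1)$, inequalities (1) and (2) yield

$$\mathbb E_k[\mathcal V(k+1)]\le\mathcal V-\tfrac{c_0}{2c_1}\|e\|_P^2+\tfrac2N\sum_i\big(\alpha_{k,i}^2\eta_i^2-\alpha_{k,i}\eta_iy_i\big). \tag{3}$$

Each $F_i$ is $L$-Lipschitz and depends only on the actions in $\tilde N_I(i)$. Hence $\|\hat F-F(x)\|\le L\|e\|$ and $\|\eta\|\le L(\|e\|+\|y\|)$. Let $\psi:=(F(x)-F(x^*))^Ty\ge0$. If all step sizes equal $\alpha$, then (3) and Young's inequality give constants $c_2,c_3>0$, independent of $\alpha$, such that

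$$\mathbb E_k[\mathcal V(k+1)]\le(1+c_2\alpha^2)\mathcal V-c_3\|e\|^2-\tfrac{2\alpha}{N}\psi. \tag{4}$$

In case i), $\psi\ge\mu\|y\|^2$, so the right side of (4) is at most $(1-\alpha\mu/N)\mathcal V$ for small $\alpha$. Since $\mathcal V$ is equivalent to $\|z-Hx^*\|^2$, the bound follows. Its summability gives almost sure convergence.

In case ii), we compare the steps with a deterministic sequence, as in [18]. Let $\bar\alpha_k:=N/(k+1)$. The law of the iterated logarithm gives $\max_i|\alpha_{k,i}-\bar\alpha_k|=O(k^{-3/2}\log k)$ a.s. Both $\eta$ and $y$ are bounded. So (4) holds with $\alpha=\bar\alpha_k$, up to an adapted, almost surely summable term.

By the Robbins–Siegmund lemma, $\mathcal V$ converges, $e\to0$ and $\sum_k\bar\alpha_k\psi(k)<\infty$ a.s. Thus $\liminf\psi=0$. By compactness and strict monotonicity, $y\to0$ along a subsequence. Hence $\mathcal V\to0$. ∎

## V. EXACT CONDITIONS ON THE COMMUNICATION GRAPH

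### A. Rules That May Follow a Schedule

**Theorem 2.** *The graph $G_C$ supports pairwise rules if and only if every $\tilde N_I(l)$ is connected in $G_C$. It supports local rules if and only if every $\tilde N_I(l)$ is connected in $G_C^2$.*

*Proof.* If the relevant condition fails at $l$, apply Lemma 1 to a component $C$ of $\tilde N_I(l)$ that does not contain $l$.

Conversely, choose for each $l$ a spanning tree of $\tilde N_I(l)$ in the relevant graph, rooted at $l$. Process the registers one at a time, parents before children. Let $p$ be the parent of $i$ in the tree of $l$. If $ip$ is a link, player $i$ copies $z^p_l$. Otherwise $i$ and $p$ have a common neighbor $w$ in $G_C$. Player $w$ holds $z^w_i$ because $G_C\subseteq G_I$. Perform the three steps

$$z^w_i\leftarrow x_i+z^p_l-z^i_l,\qquad z^i_l\leftarrow z^i_l+z^w_i-x_i,\qquad z^w_i\leftarrow x_i. \tag{5}$$

They copy $z^p_l$ into $z^i_l$ and leave $z^w_i$ exact. After one sweep all estimates are exact. The players then perform $x\leftarrow T_\Omega[x-(\mu/L^2)F(x)]$, which is a contraction, and repeat. Every step leaves $Hx^*$ unchanged. ∎

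### B. Stationary Rules

The steps (5) rely on a common schedule, which a gossip algorithm does not have. Without one, a counting constraint appears. For $U\subseteq V$ let $r(U):=\dim\sum_{w\in U}\mathcal S_w$, and consider the *rank condition*

$$r(U)\ge\sum_{w\in U}d_w\qquad\text{for all }U\subseteq V. \tag{6}$$

It asks each group of players to see at least as many independent disagreements as it has estimates.

**Definition 3.** A *plan* on $R\subseteq\mathcal R$ gives each $(i,l)\in R$ a *parent* $p\in\tilde N_I(l)$ and a *witness* $w$ with $i,p\in\tilde N_C(w)$, subject to two requirements.

- Repeatedly passing from $(i,l)$ to $(p,l)$ eventually leaves $R$. Note that $(l,l)\notin R$.
- Each player witnesses as many registers of $R$ as it holds.

Let $\mathcal D$ be the set of direct registers. The next lemma is the key to stabilization without additional states.

**Lemma 2.** *If $\mathcal D\subsetneq R$ and $R$ has a plan, then $R\setminus\{a\}$ has a plan for some $a\in R\setminus\mathcal D$.*

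*Proof.* See Appendix.

**Lemma 3** ([12], [11, Lemma 5]). *If all leading principal minors of a real matrix $K$ are nonzero, then $\Lambda K$ is Hurwitz for some real diagonal $\Lambda$.*

**Theorem 3.** *The following statements are equivalent.*

*a) Some stationary rule leaves $Hx^*$ unchanged in every test game and, in the test game $b=0$, has update maps differentiable at $z=0$ and satisfies $\mathbb E\|z(k)\|^2\le c\theta^k\|z(0)\|^2$ for some $c>0$, $\theta\in(0,1)$ and all small $z(0)$.*

*b) The rank condition (6) holds.*

*c) There is a plan on $\mathcal R$.*

*d) The space $\mathcal K$ contains a Hurwitz matrix.*

*When they hold, $G_C$ supports stationary rules, and Algorithm 1 is such a rule.*

*Proof.* ***Procedure:*** *Linearization gives the rank condition, and Rado's theorem converts it into a plan. Removing registers one at a time then gives nested nonzero minors.*

*a) ⇒ b).* Let $A^\omega$ be the Jacobian at $0$ of the step with symbol $\omega$, in the game $b=0$. Define $\chi_i(\zeta):=\zeta^i_i+\sigma\sum_{l\in N_I(i)}\zeta^i_l$. We claim that the rows of $A^\omega-I$ belonging to player $i$ lie in $\mathcal S_i+\mathbb R\chi_i$.

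Let $\zeta$ be annihilated by $\mathcal S_i$ and by $\chi_i$. All copies of any one action held in $\tilde N_C(i)$ then agree. So there is $\xi$ with $\zeta^j=(H\xi)^j$ for all $j\in\tilde N_C(i)$, and $(B\xi)_i=\chi_i(\zeta)=0$. For small $\epsilon$, the game $b=\epsilon B\xi$ has equilibrium $\epsilon\xi$ and gives player $i$ the same cost as the game $b=0$. Hence, in the game $b=0$, player $i$ does not move at the state $\epsilon\zeta$. Differentiating in $\epsilon$ proves the claim.

Let $\bar A:=\mathbb E[A^\omega]$. If (6) fails for $U$, the $\sum_{i\in U}(d_i+1)$ rows of $\bar A-I$ belonging to $U$ lie in a space of dimension at most $r(U)+|U|$. They are dependent, so $\bar A\zeta=\zeta$ for some $\zeta\ne0$.

Start from $z(0)=\epsilon\zeta$. For fixed $k$, the chain rule and the independence of the symbols give $\mathbb E[z(k)]=\epsilon\zeta+o(\epsilon)$. Letting $\epsilon\to0$ in the stability estimate gives $1\le c\theta^k$ for all $k$, a contradiction.

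*b) ⇒ c).* Rado's theorem [19] states that a finite family of sets of vectors has linearly independent representatives if and only if any $q$ of the sets together span dimension at least $q$. Apply it to the family that contains, for each $w$, $d_w$ copies of the set of comparisons at $w$. By (6), we obtain $\sum_wd_w$ independent comparisons, with $d_w$ of them chosen at $w$.

View the chosen comparisons concerning $x_l$ as edges on $\tilde N_I(l)$. By independence they form a forest, which has at most $d_l$ edges. Their total number is $\sum_ld_l$, so every forest is a spanning tree. Root it at $l$. Give $(i,l)$ the parent of $i$ in this tree, and take as witness the player at which that edge was chosen. This is a plan.

*c) ⇒ d).* Every subset of $\mathcal D$ has a plan, in which $(i,l)$ has parent $l$ and witness $i$. Together with Lemma 2, this gives a chain $R_1\subset R_2\subset\dots\subset\mathcal R$ of sets with plans and with $|R_n|=n$.

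Fix one such $R$. By the second requirement of a plan, there is a permutation $\pi$ of $R$ such that $\pi(a)$ is held by the witness of $a$. For each $a=(i,l)\in R$ with parent $p$, put the form $e_{il}-e_{pl}$ in row $\pi(a)$. Let the other rows be zero. This matrix belongs to $\mathcal K$. By the first requirement, its principal submatrix on $R$ is triangular with unit diagonal after reordering rows and columns.

Thus each principal minor indexed by a member of the chain is a nonzero polynomial on $\mathcal K$. Some $K\in\mathcal K$ makes all of them nonzero at once. Order the registers along the chain and apply Lemma 3. The Hurwitz matrix $\Lambda K$ is still in $\mathcal K$.

*d) ⇒ a).* Apply Theorem 1 i), which also proves the last assertion. In the game $b=0$, Algorithm 1 is linear near $z=0$. ∎

**Remark 1.** Choosing $d_w$ comparisons at each $w$, all independent, is a matroid intersection problem. Condition (6) can therefore be decided in polynomial time.

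**Remark 2.** Let $G_I=K_{n,n}$ with $n\ge3$, where the design of [1] needs all $n^2$ links. Take for $G_C$ an oriented Hamiltonian cycle, with links used in both directions. Give each direct register $(i,l)$ parent $l$ and witness $i$. For every other register, let the witness be the predecessor of $i$ and the parent be the second predecessor. Following parents reaches a direct register, and every player witnesses $n$ registers. Thus $2n$ links suffice.

In contrast, a spanning double star of $K_{n,n}$ satisfies the second condition of Theorem 2 but violates (6), because a leaf $i$ has $r(\{i\})=2<n$.

## VI. NUMBER OF LINKS AND CONVERGENCE RATE

A plan has no slack, since every player must witness exactly as many registers as it holds. We now show that this balance can always be achieved with $O(N^{3/2})$ links.

Speed is measured by the synchronous estimator $e(k+1)=We(k)$ with fixed actions, where $W=I+K$ and $K\in\mathcal K$. The *self-weights* are the diagonal entries of $W$. The construction uses a matrix in Schwarz form [20].

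**Lemma 4.** *Let $s\ge1$ be an integer, $n\le2s+1$ and $\tau=1/(2s+1)$. There is a real tridiagonal $n\times n$ matrix $\Theta$ with diagonal $(-n,0,\dots,0)$ and sole eigenvalue $-1$ such that $\|(I+\tau\Theta)^k\|\le8(1-\tau^2)^k$ for all $k\ge0$.*

*Proof.* See Appendix.

**Theorem 4.** *For every connected $G_I$ and every integer $s\ge1$, there is a connected spanning subgraph $G_C$ with at most*

$$2\sqrt2\,N^{3/2}+14N+4|E_I|/s \tag{7}$$

*links, and a matrix $K\in\mathcal K$, such that $W=I+K$ has nonnegative self-weights and, with $\tau=1/(2s+1)$,*

$$\rho(W)\le1-\tau,\qquad \|W^{k+1}e\|\le8(1-\tau^2)^k\|We\|\quad\text{for all }e\text{ and }k\ge0 .$$

*In particular, $K$ is Hurwitz.*

*Proof.* ***Procedure:*** *A sparse backbone lets a typical neighbor of $v$ check most estimates of $v$. Players then trade checks one for one over a few links, and the remaining registers are made direct.*

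*Step 1: Backbone.* Let $t:=\lceil\sqrt{N/2}\rceil$, and start with the empty graph $G_0$ on $V$. Call an edge of $G_I$ *free* if it is not in $G_0$. Let $N_f(v)$ be the set of neighbors of $v$ along free edges, and let $g_v:=|N_f(v)|$. Two players are *far* if their distance in $G_0$ exceeds two. For $w\in N_f(v)$, let $\phi(v,w)$ count the members of $N_f(v)$ that are far from $w$.

While some $v$ has $\sum_w\phi(v,w)>tg_v$, move all free edges at $v$ into $G_0$. This adds $g_v$ edges and eliminates more than $tg_v/2$ far pairs. The process therefore ends with at most $N^2/t$ edges in $G_0$, and with

$$\sum_{w\in N_f(v)}\phi(v,w)\le tg_v\qquad\text{for all }v. \tag{8}$$

*Step 2: Trading links.* Let $E_f$ be the final set of free edges. Consider the polytope of functions $f:E_f\to[0,s]$ that satisfy, for every $v$,

$$\sum_wf(vw)=g_v,\qquad \sum_wf(vw)\phi(v,w)=\sum_w\phi(v,w).$$

It contains $f\equiv1$. Choose a vertex $f$ of the polytope. There are $2N$ equations, so at most $2N$ values of $f$ lie strictly between $0$ and $s$. Since $\sum f=|E_f|$, the support $X$ of $f$ satisfies $|X|\le|E_I|/s+2N$.

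Place $\lfloor f(vw)\rfloor$ tokens on each edge $vw$. There are at least $|E_f|-2N$ tokens in total.

*Step 3: Assigning registers.* For a token on $vw$, a register $(v,l)$ is *eligible* if $l\in N_f(v)$ and $l$ is not far from $w$. There are $g_v-\phi(v,w)$ such registers.

At each $v$, list the tokens on incident edges so that their values $\phi(v,\cdot)$ satisfy $\phi_1\ge\phi_2\ge\cdots$. There are at most $g_v$ tokens, and (8) gives $\phi_j\le tg_v/j$. Skip the first $t$ tokens, or all of them if there are fewer. For $t<j\le g_v$, the inequality $(j-t)(g_v-j)\ge0$ gives

$$g_v-\phi_j\ge g_v-tg_v/j\ge j-t .$$

So the remaining tokens can be given distinct eligible registers of $v$, greedily in this order.

Discard every token that was skipped at either end. Also discard every token that received a register lying on an edge of $X$. At most $tN+2|X|$ tokens are discarded. Each surviving token *carries* two registers, one at each end. Of the $2|E_f|$ registers on free edges, the number not carried is at most

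$$2(2N+tN+2|X|)\le2tN+12N+4|E_I|/s .$$

Let $G_C$ consist of $G_0$ and all free edges on which an uncarried register lies. Then $X$ consists of links, and every uncarried register is direct. The bound (7) follows from $N^2/t+2tN\le2\sqrt2N^{3/2}+2N$.

Suppose $a=(v,l)$ is carried by a token on $vw$. Then $l\ne w$, and $l$ is within distance two of $w$ in $G_0$. Hence $w$ has a neighbor $p$ in $G_0$ such that $p=l$ or $pl\in G_0$. Thus

$$\delta_a:=e_{vl}-e_{pl}$$

is a comparison at $w$. This also shows that the ends of every edge of $G_I$ are joined by a path in $G_C$, so $G_C$ is connected.

*Step 4: Gains.* Suppose $vw\in X$ has $q\ge1$ surviving tokens, so that $q\le s$. Let them carry $a_1,\dots,a_q$ at $v$ and $a_1',\dots,a_q'$ at $w$. Let $a_0:=(w,v)$ and $\delta_{a_0}:=e_{wv}$, which is a comparison at both $v$ and $w$. Call

$$(a_0,a_1,a_1',a_2,a_2',\dots,a_q,a_q')$$

the *ladder* of $vw$. Different ladders are disjoint, and no register on $G_0$ belongs to a ladder.

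On this ladder define $Ke:=\tau\Theta\delta$, with $\Theta$ from Lemma 4 for $n=2q+1$. The holders alternate between $w$ and $v$. Each $\delta$ is a comparison at the player who does not hold its register, and $\delta_{a_0}$ is a comparison at both. Since $\Theta$ is tridiagonal with only its first diagonal entry nonzero, every row uses only comparisons at its holder. Every register $a$ outside the ladders is direct, and we set $[Ke]_a:=-e_a$. Hence $K\in\mathcal K$.

The self-weights are $0$, $1$ or $1-\tau(2q+1)\ge0$. One application of $W$ makes all errors outside the ladders zero, and they remain zero. From then on $\delta=e$ on each ladder, and $W$ acts there as $I+\tau\Theta$. Lemma 4 gives both estimates. ∎

Let $M_{\rm pair}(N)$ be the least $M$ such that every connected $G_I$ on $N$ players has a subgraph $G_C$ with at most $M$ links that supports pairwise rules. Define $M_{\rm loc}(N)$ and $M_{\rm stat}(N)$ likewise for local and stationary rules.

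**Theorem 5.** *For all $N\ge2$,*

$$M_{\rm pair}(N)=\lfloor N^2/4\rfloor,\qquad M_{\rm loc}(N)=\mathrm{ex}(N;C_3,C_4)\le M_{\rm stat}(N)\le2\sqrt2N^{3/2}+16N .$$

*Proof.* In a maximal triangle-free spanning subgraph, the ends of every omitted edge have a common neighbor. This gives the first condition of Theorem 2, and Mantel's theorem bounds the number of links by $\lfloor N^2/4\rfloor$. In the balanced complete bipartite graph, every $\tilde N_I(l)$ induces a star, so no edge can be omitted.

Next take a maximal spanning subgraph without 3-cycles and 4-cycles. The ends of an omitted edge $il$ are joined by a path of length at most three. So $i$ is adjacent in $G_C^2$ to a member of $N_C(l)$, and the second condition of Theorem 2 holds.

Conversely, let $G_I$ have $\mathrm{ex}(N;C_3,C_4)$ edges and no 3-cycle or 4-cycle. It is connected by maximality. If an edge $il$ is omitted, then $i$ has no $G_C^2$-neighbor in $\tilde N_I(l)$, since such a neighbor would give a 3-cycle or a 4-cycle in $G_I$. All edges are therefore needed.

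Stationary rules are local, so $M_{\rm loc}\le M_{\rm stat}$. The last inequality follows from Theorem 4 with $s=N$ and Theorem 1. ∎

**Remark 3.** Incidence graphs of projective planes give $\mathrm{ex}(N;C_3,C_4)\ge(1-o(1))N^{3/2}/(2\sqrt2)$; see [21]. The two bounds on $M_{\rm stat}$ thus differ by a factor of at most $8+o(1)$. The lower bounds of Theorem 5 require no linearity or continuity of the rule.

The last result shows that the slowdown in Theorem 4 is unavoidable.

**Theorem 6.** *Let $G_I$ be connected and triangle-free, and let $M$ be an integer with $6N^{3/2}+28N\le M\le|E_I|$. Let $\rho^*(M)$ be the infimum of $\rho(I+K)$ over all $G_C$ with at most $M$ links and all $K\in\mathcal K$ giving nonnegative self-weights. Then*

$$\frac{M}{19|E_I|}\le1-\rho^*(M)\le\frac{M}{|E_I|}.$$

*Proof.* Take $s=\lceil8|E_I|/M\rceil$ in Theorem 4. Then (7) is at most $M$, and $2s+1\le19|E_I|/M$. This proves the first inequality.

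Suppose $(i,l)$ is not direct. Since $G_I$ is triangle-free, no member of $N_C(i)$ holds a copy of $x_l$. So no comparison at $i$ involves $e_{il}$, and this register has self-weight $1$. At most $2M$ registers are direct. Hence

$$\rho(W)\ge\frac{\operatorname{tr}W}{2|E_I|}\ge1-\frac{M}{|E_I|}.$$
∎

**Remark 4.** Theorem 6 concerns the asymptotic rate of the estimator with fixed actions. The matrix $W$ is not normal in general, and the finite-time bound of Theorem 4 has $\tau^2$ in place of $\tau$. We claim a saving in links, not in total traffic or in the time needed to reach equilibrium.

## VII. CONCLUSIONS

For strongly monotone games, and for rules that store only the required estimates and rest at equilibrium, the triangle-free bound is worst-case optimal for pairwise exchange. Reading a second neighbor lowers the worst-case number of links from $\lfloor N^2/4\rfloor$ to $\Theta(N^{3/2})$, even without a schedule, and no local rule improves this order. The graphs that admit a differentiable, exponentially stable stationary rule are exactly those satisfying (6).

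The gains are designed offline from the two graphs, and for a general graph satisfying (6) our construction gives no explicit rate. We leave open whether $M_{\rm stat}(N)=\mathrm{ex}(N;C_3,C_4)$, and what replaces (6) when links outside $G_I$ are allowed.

## APPENDIX

*Proof of Lemma 1.* Let $\xi_l=1/2$ and $\xi_i=0$ for $i\ne l$. Consider the test game $b=0$ at the state $0$, and the test game $b=B\xi$ at the state $H\xi$. A rule that is correct for both never moves in either situation. Players outside $\tilde N_I(l)$ have the same cost and the same state in the two situations.

Form a third situation by giving the players in $C$ their costs and states from the second, and all other players those from the first. A player whose read set misses $C$ sees the first situation. A player whose read set misses $\tilde N_I(l)\setminus C$ sees the second. By hypothesis these cases are exhaustive, so the state never changes.

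Its action profile is $0$, because $l\notin C$. However, $F_i(0)=-\sigma/2\ne0$ for $i\in C$, and $0$ is interior to $\Omega$. So this profile is not the equilibrium of the third test game. ∎

*Proof of Lemma 2.* Fix a plan on $R$. Define a digraph on $V$ as follows. For each direct register $(u,v)$ with witness $w$, draw the arcs $w\to u$ and $w\to v$.

Such a register can be given parent $v$ and either witness $u$ or witness $v$, without violating the first requirement of a plan. Now take a simple directed path. Its arcs have distinct tails, so they come from distinct registers. Reassign each of these registers to the head of its arc. The first vertex of the path then witnesses one register fewer, the last witnesses one more, and all other counts are unchanged.

It therefore suffices to find a register $a\in R\setminus\mathcal D$ whose witness is reachable from its holder, possibly by the empty path. Deleting $a$ and reassigning along this path restores the second requirement. Deletion also preserves the first.

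Let $S$ be a strongly connected component with no entering arc. Then every direct register $(u,v)$ with $u\in S$ or $v\in S$ has its witness in $S$.

We claim that some player in $S$ holds a register of $R\setminus\mathcal D$. Otherwise all registers of $R$ held in $S$ are witnessed in $S$. By the second requirement, $S$ then witnesses no other register. A link $uv$ with $u\in S$ and $v\notin S$ would give a register $(v,u)$ held outside $S$ and witnessed in $S$. So no link leaves $S$, and $S=V$ because $G_C$ is connected. This gives $R=\mathcal D$, a contradiction.

Let $i\in S$ hold $a\in R\setminus\mathcal D$, with witness $w$. If $w=i$, we are done. Otherwise $iw$ is a link, and $(i,w)$ is a direct register because $G_C\subseteq G_I$. Its witness lies in $S$, so it is reachable from $i$, and it has an arc to $w$. ∎

*Proof of Lemma 4.* Let $Z$ be the $n\times n$ lower shift matrix, and let

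$$Y:=-(I+Z)(I-Z)^{-1}=-I-2\sum_{j\ge1}Z^j .$$

The sole eigenvalue of $Y$ is $-1$, and $Y=Y_0-\mathbf1\mathbf1^T$ with $Y_0$ skew-symmetric. Householder reduction gives an orthogonal $Q$ with first column $\mathbf1/\sqrt n$ such that $Q^TY_0Q$ is a Hessenberg matrix. Being skew-symmetric, it is tridiagonal with zero diagonal. Hence $\Theta:=Q^TYQ$ has the required form and spectrum.

Let $\kappa:=s/(s+1)=(1-\tau)/(1+\tau)$ and $\Gamma:=\operatorname{diag}(1,\kappa,\dots,\kappa^{n-1})$. Since $\Gamma Z\Gamma^{-1}=\kappa Z$,

$$\Gamma(I+\tau Y)\Gamma^{-1}=(1-\tau)(I-Z)(I-\kappa Z)^{-1}. \tag{9}$$

For any $u$ and $v=Zu$ we have $\|v\|\le\|u\|$, and therefore

$$4\|u-\kappa v\|^2-(1+\kappa)^2\|u-v\|^2=(1-\kappa)^2\|u+v\|^2+2(1-\kappa^2)\big(\|u\|^2-\|v\|^2\big)\ge0 .$$

It follows that $\|(I-Z)(I-\kappa Z)^{-1}\|\le2/(1+\kappa)=1+\tau$. So the matrix (9) has norm at most $1-\tau^2$. Finally, $\|\Gamma\|\,\|\Gamma^{-1}\|\le(1+1/s)^{2s}<8$. ∎
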